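# A Short Analysis of the Pruning Algorithm for Monte Carlo Tree Search Problem

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In Monte Carlo tree search problem, the leaf scores of a game tree can only be sampled, and a nearly optimal move at the root must be found with few samples. Teraoka, Hatano and Takimoto proposed the algorithm FindTopWinner for this problem and bounded its sample complexity. Their analysis nests an induction on the tree inside an induction on the rounds of the algorithm. We prove their theorem, for the same algorithm and with the same constants, without the induction on rounds. One chain of three inequalities at a node shows both that the node keeps its best child and that its estimates are accurate throughout the run.

**key words:** *Monte Carlo tree search, sample complexity, pruning, successive elimination*

## 1. Introduction

Many programs for two-player games such as Go evaluate positions by random playouts [1]. Teraoka, Hatano and Takimoto [2] studied a basic model of this approach. A game tree with $L$ leaves is fixed, and a playout at a leaf is a Bernoulli trial whose mean is the score of that leaf. The task is to find, with probability at least $1-\delta$, a move whose min-max score is within $\varepsilon$ of the best.

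Sampling all leaves equally takes $\tilde O(L/\varepsilon^2)$ playouts, where $\tilde O$ hides logarithmic factors. The algorithm FindTopWinner of [2] saves playouts by refining its estimates in rounds and deleting subtrees that look clearly inferior. The main theorem of [2] states that the algorithm is correct and uses $\tilde O(\sum_\ell 1/\max(\Delta_\ell,\varepsilon)^2)$ playouts, with explicit constants. Here $\Delta_\ell$ is the largest change of score along an edge between the root and the leaf $\ell$.

The difficulty in the analysis is an apparent circle. Estimates are accurate because no best child has been deleted, and no best child is deleted because estimates are accurate. In [2], the two assertions are proved alternately, round after round, each time for the whole tree.

In this paper, we show that the circle can be avoided. The survival of a best child follows from the accuracy of that child and its siblings alone, whatever has been deleted before. So we can settle one node at a time, for all rounds at once. The resulting proof uses only Hoeffding's inequality and the union bound.

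### 1.1 Related Researches

For trees of depth one, the problem is best arm identification, and FindTopWinner is a form of the successive elimination method of Even-Dar, Mannor and Mansour [3]. Our key lemma adapts the standard argument that this method never discards the best arm. We state it so that its conclusion at one node is its hypothesis at the next. Bottom-up induction over nodes that eliminate their own children was used by Grill, Valko and Munos [4] for planning in Markov decision processes. They also suggested that it could extend to zero-sum games.

Garivier, Kaufmann and Koolen [5] treated game trees of depth two. For arbitrary depth, Kaufmann and Koolen [6] and Huang et al. [7] obtained refined bounds for different algorithms, which select leaves by confidence intervals. Their analyses propagate intervals up an unpruned tree and use concentration bounds of iterated logarithm type. They do not analyze FindTopWinner.

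The closest recent work we know is by Hu, Hu and Zhou [8], who use the same pruning rule with quantum and classical estimators and a different confidence schedule. As outlined in their Sect. 3.2, their analysis also uses induction on the tree. Like that of [2], it rests on two separate results, one on the propagation of errors and one on the safety of pruning.

The algorithm and the theorem below are due to [2]. Our contribution is the simpler proof, and specifically Lemma 2.

### 1.2 Organization of the Paper

Section 2 fixes the model. Section 3 recalls the algorithm and gives the complete analysis. Section 4 compares it with earlier analyses, and Sect. 5 concludes.

## 2. Preliminaries

### 2.1 Min-Max Search

Let $\mathcal T$ be a finite rooted tree with $L$ leaves, whose root is not a leaf. Each leaf $\ell$ has a score $\mu_\ell\in[0,1]$. An internal node is a *max node* if its depth is even and a *min node* otherwise. The score $\mu_u$ of a max (min) node $u$ is the maximum (minimum) of the scores of its children. We write $\mu^*=\mu_{\mathrm{root}}$, and $(u,v)$ for the edge from $u$ to its child $v$. Leaves and scores always refer to the original tree $\mathcal T$.

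### 2.2 An Inequality

**Proposition 1** (Hoeffding's inequality [9]). *If $\bar X$ is the average of $n$ independent $[0,1]$-valued random variables with common mean $\mu$, then for every $c>0$,*
$$\mathbf P[\,|\bar X-\mu|>c\,]\le 2\exp(-2c^2n).$$

### 2.3 Computation Model for Monte Carlo Tree Search

An algorithm knows $\mathcal T$ but not the scores. At each leaf $\ell$ it may call an oracle $O_\ell$, whose outputs are independent Bernoulli variables with mean $\mu_\ell$.

**Definition 1** (Monte Carlo tree search problem [2]). *Given $\varepsilon>0$ and $0<\delta<1$, find a child $I$ of the root that satisfies $\mu_I\ge\mu^*-\varepsilon$ with probability at least $1-\delta$.*

We assume $\varepsilon<2$. The degenerate case $\varepsilon\ge2$ is covered after Theorem 1.

## 3. The Algorithm and Its Analysis

The algorithm tries to delete the children that do not determine the score of their parent.

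**Definition 2** (Winner [2]). *A child $w$ of $u$ is a winner if $\mu_w=\mu_u$.*

Every internal node has at least one winner among its children.

### 3.1 The Algorithm

Let
$$\varepsilon_m=2^{-m},\qquad M=\left\lceil\log_2\frac2\varepsilon\right\rceil,\qquad f(x)=\frac1{2x^2}\ln\frac{2L}{x\delta},\qquad n_m=\lceil f(\varepsilon_m)\rceil .$$
These are the parameters of [2], where $\delta\varepsilon_m/L$ is called $\delta_m$. The function $f$ is positive and decreasing on $(0,1]$, and
$$\varepsilon/4<\varepsilon_M\le\varepsilon/2. \tag{1}$$

**Algorithm 1** FindTopWinner [2]

For $m=1,\dots,M$, do the following.

1. If only one child of the root remains, leave the loop.
2. (EstimateValues) At each remaining leaf $\ell$, bring the total number of calls of $O_\ell$ up to $n_m$, and let $\hat\mu_{\ell,m}$ be the average output. At each remaining max (min) node $u$, let $\hat\mu_{u,m}$ be the maximum (minimum) of $\hat\mu_{v,m}$ over its remaining children $v$.
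3. (Prune) Cut each remaining edge $(u,v)$ with $|\hat\mu_{u,m}-\hat\mu_{v,m}|>2\varepsilon_m$, and delete the subtree rooted at $v$.

After the loop, return as $I$ the remaining child of the root or, if there are several, one with the largest final estimate.

An edge to a child that attains the estimate of its parent is not cut in that round. So a remaining internal node always has a remaining child, and Step 2 is well defined.

### 3.2 Analysis

We call a node *active* in round $m$ if Step 2 of that round computes an estimate for it.

**Definition 3** (Accurate node). *A node $u$ is accurate if $|\hat\mu_{u,m}-\mu_u|\le\varepsilon_m$ in every round $m$ in which $u$ is active.*

Note that accuracy concerns one node and the entire run.

**Lemma 1.** *With probability at least $1-\delta$, all leaves are accurate.*

*Proof.* As is usual for bandit problems, regard the output sequence of each oracle as drawn in advance. By Proposition 1, the average of the first $n_m$ outputs of $O_\ell$ differs from $\mu_\ell$ by more than $\varepsilon_m$ with probability at most $2\exp(-2\varepsilon_m^2n_m)\le\delta\varepsilon_m/L$. These bounds sum to $\delta$ over all leaves $\ell$ and all $m\ge1$. $\square$

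The rest of the analysis is deterministic.

**Lemma 2.** *If all children of an internal node $u$ are accurate, then $u$ is accurate, and no edge from $u$ to a winner is ever cut.*

*Proof.* Let $u$ be a max node (for a min node, negate all scores and estimates). Let $w$ be a winner among its children. In any round $m$ in which $w$ is active, $u$ is also active, and
$$\mu_u-\varepsilon_m\ \le\ \hat\mu_{w,m}\ \le\ \hat\mu_{u,m}\ \le\ \mu_u+\varepsilon_m. \tag{2}$$
The first inequality holds because $w$ is accurate and $\mu_w=\mu_u$. The second holds because $u$ takes a maximum. The third holds because every active child $v$ satisfies $\hat\mu_{v,m}\le\mu_v+\varepsilon_m\le\mu_u+\varepsilon_m$.

The edge $(u,w)$ is tested only in such rounds, and the two estimates in (2) differ by at most $2\varepsilon_m$. So this edge is never cut. Hence $w$ is active whenever $u$ is, and (2) shows that $u$ is accurate. $\square$

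**Definition 4.** *For a leaf $\ell$, let $\Delta_\ell$ be the maximum of $|\mu_u-\mu_v|$ over the edges $(u,v)$ on the path from the root to $\ell$.*

**Theorem 1** (Theorem 1 of [2]). *With probability at least $1-\delta$, both of the following hold for FindTopWinner.*

1. *Its output satisfies $\mu_I\ge\mu^*-\varepsilon$.*
2. *Its total number of oracle calls does not exceed*
$$\sum_{\ell:\Delta_\ell>2\varepsilon}\left(\frac{32}{\Delta_\ell^2}\ln\frac{16L}{\Delta_\ell\delta}+1\right)+\sum_{\ell:\Delta_\ell\le2\varepsilon}\left(\frac{8}{\varepsilon^2}\ln\frac{8L}{\varepsilon\delta}+1\right).$$

*Proof.* By Lemma 1, it suffices to consider a run in which all leaves are accurate. Applying Lemma 2 from the leaves upward, we find that all nodes are accurate and that a winner $w$ among the children of the root remains to the end.

(i) If $I=w$, then $\mu_I=\mu^*$. Otherwise at least two children of the root remain to the end, so all $M$ rounds are completed. By the choice of $I$ and (1),
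$$\mu_I\ge\hat\mu_{I,M}-\varepsilon_M\ge\hat\mu_{w,M}-\varepsilon_M\ge\mu^*-2\varepsilon_M\ge\mu^*-\varepsilon .$$

(ii) If $(u,v)$ is an edge and $v$ is active in round $m$, then
$$|\mu_u-\mu_v|\le8\varepsilon_m. \tag{3}$$
For $m=1$, this holds because scores lie in $[0,1]$. For $m>1$, the edge passed the test of round $m-1$ and both its ends are accurate, so $|\mu_u-\mu_v|\le\varepsilon_{m-1}+2\varepsilon_{m-1}+\varepsilon_{m-1}=8\varepsilon_m$.

A leaf that is never active costs nothing. For any other leaf $\ell$, let $m$ be the last round in which it is active. All its ancestors are active in that round, so (3) gives $\varepsilon_m\ge\Delta_\ell/8$. Also, (1) gives $\varepsilon_m>\varepsilon/4$. Since $f$ is decreasing, the number of calls of $O_\ell$ is
$$n_m\le f\big(\max(\Delta_\ell/8,\ \varepsilon/4)\big)+1. \tag{4}$$
The right side is $f(\Delta_\ell/8)+1$ if $\Delta_\ell>2\varepsilon$, and $f(\varepsilon/4)+1$ otherwise. In each case it is exactly the term of $\ell$ in the stated bound. $\square$

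If $\varepsilon\ge2$, the loop is empty, no oracle is called, and every child of the root is a valid answer. Each term of the bound is then at least $1-1/\varepsilon>0$, because $\ln(8L/(\varepsilon\delta))\ge-\ln(\varepsilon/8)\ge-\varepsilon/8$. So the theorem holds in this case too.

The corollary of [2] also follows from (3). We state it leaf by leaf, in the form in which the gap at the root enters the bounds of [6] and [8].

**Corollary 1.** *Suppose that the root has at least two children, and that their best and second best scores differ by $\Delta>0$. With probability at least $1-\delta$, the number of oracle calls is at most*
$$\sum_\ell\left(f\!\left(\frac{\max(\Delta_\ell,\Delta,2\varepsilon)}8\right)+1\right)=\tilde O\left(L\min\left(\frac1{\varepsilon^2},\frac1{\Delta^2}\right)\right).$$

*Proof.* Consider again a run in which all leaves are accurate. If round $m$ reaches Step 2, then at least two children of the root are active, and one of them has score at most $\mu^*-\Delta$. So (3) gives $\varepsilon_m\ge\Delta/8$, and $\Delta/8$ can be included in the maximum in (4). $\square$

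## 4. Comparison with Earlier Analyses

The proof in [2] uses two families of events. The event B($m$) says that every remaining internal node has a winner among its children in round $m$. The event C($m$) says that all estimates of round $m$ are within $\varepsilon_m$ of the scores. Given accurate leaves, Lemmas 2–4 of [2] establish
$$\mathrm B(1)\Rightarrow\mathrm C(1)\Rightarrow\mathrm B(2)\Rightarrow\mathrm C(2)\Rightarrow\cdots,$$
where each step may use the earlier ones, and each step from B($m$) to C($m$) is itself an induction on height.

This alternation arises because [2] deduces the survival of a winner from the two-sided accuracy of its parent, which in turn requires a surviving winner. At a max node, however, survival needs only the *upper* bound on the estimate of the parent. That bound holds for a maximum over any nonempty set of accurate children, so it does not depend on past deletions. The lower bound is then supplied by the winner, in the same line (2).

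Both families of events and the induction on rounds therefore disappear. Error propagation and safety of pruning, which are separate results in [2] and [8], become one step. We also never need to define true scores on a pruned tree or show that pruning preserves them, as is done in [8].

The other steps come from [2]. Lemma 1 is its concentration estimate, and part (i) is essentially its final comparison. Inequality (3) is the contrapositive of its Lemma 5. In this direction it can be substituted directly into $f$, so no deletion round has to be computed for each leaf.

The analyses in [6] and [7] avoid pruning by changing the algorithm, and obtain finer bounds with more machinery. For example, [6] needs a time-uniform concentration bound, the validity of propagated intervals, the nesting of intervals along the sampled path, an analysis of the selection rule at the root, and the inversion of an implicit bound on the sample size.

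## 5. Conclusion

We have proved the main theorem of Teraoka, Hatano and Takimoto, with its original constants, from Hoeffding's inequality and one lemma about a node and its children.

Lemma 2 uses neither the halving of $\varepsilon_m$, nor the alternation of max and min nodes, nor the way leaves are estimated. It thus applies unchanged to other precision schedules and other leaf estimators. It does rely on each pruning test involving only a node and its children. A natural question is whether rules of $\alpha$-$\beta$ type, which compare a node with more distant ancestors, admit an equally short analysis.
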